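# Fluctuation-dissipation relations for spiking neurons with non-Gaussian jump noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known fluctuation-dissipation relations (FDRs) for the response of integrate-and-fire neurons to an injected current rest on Gaussian noise. We derive exact FDRs for neurons whose only noise consists of Markovian jumps at a bounded rate, such as shot noise, dichotomous noise, escape noise or channel noise. i) If only the voltage moves between jumps, the susceptibility is a limit of spontaneous two-point correlations that involve no model quantity except the total jump rate. We assume that the voltage never rests at a fixed point, that its slope does not vanish at threshold, and that jumps are regular and nonexpanding near fixed points. ii) With an adaptation current or other continuous variables, a relation of the same form holds with a filtered, model-dependent weight and without a limit. Here we assume smooth bounded dynamics, a nonzero slope at threshold, and noise that leaves the voltage continuous. Both relations hold on a half-plane of complex frequencies, which determines the response function. The first extends to real frequencies under a stability and mixing condition.

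---

An FDR predicts how a system reacts to a weak perturbation from the fluctuations it shows when left alone. Beyond equilibrium [1], general relations of this kind use either the stationary density [2,3], which is rarely known, or the relative probability of perturbed and unperturbed paths [4]. Recent identities for diffusions and jump processes [5–7] are explicit when a force acts along with a Gaussian noise or when a jump rate is modulated. For jump-driven dynamics, the response has also been expressed through the unperturbed semigroup [8].

Much of the noise in a neuron is discrete: synaptic inputs arrive as pulses of finite size, and ion channels open one at a time. Between such events the voltage is deterministic [9,10]. A stimulus current changes its slope, so that driven and spontaneous paths have mutually singular laws. There is then no path weight to differentiate.

Our starting point is the result of Lindner [11] for the integrate-and-fire (IF) model
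$$
\dot v=f(v)-a+\eta(t)+\varepsilon s(t),\qquad \tau_a\dot a=-a+\Delta_a\tau_a x(t). \tag{1}
$$
Here $v$ is reset from $v_T$ to $v_R$ at the spike times $t_k$, and the spike train $x(t)=\sum_k\delta(t-t_k)$ has spontaneous rate $r_0$. For Gaussian $\eta$, the susceptibility of the firing rate obeys
$$
\chi_x=\frac{\big(v_T-v_R+\frac{\Delta_a\tau_a}{1+i\omega\tau_a}\big)S_{xx}+i\omega S_{xv}-S_{xf(v)}}{S_{\eta\eta}}. \tag{2}
$$
For a stationary process $g$ we write
$$
S_{xg}(\omega)=\int_{-\infty}^{\infty} e^{i\omega\tau}\big[\langle x(\tau)g(0)\rangle-r_0\langle g\rangle\big]d\tau ,
$$
and $S^+_{xg}$ for the same integral over $\tau>0$.

Equation (2) comes from the Furutsu-Novikov formula $\chi_x=S_{x\eta}/S_{\eta\eta}$, which can fail completely for jump noise. Take $f=\mu-v$ with $v_R<\mu<v_T$, no adaptation, and Poisson pulses of size $A>v_T-v_R$. The neuron copies its input with or without a weak current. Hence $\chi_x=0$, whereas $S_{x\eta}/S_{\eta\eta}=1/A$.

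Later work added a refractory period [12] and the response of the voltage [13], but the FDRs there again need Gaussian noise. Closest to our problem, Stubenrauch and Lindner [14] found an exact FDR for a leaky IF neuron with shot noise. It gives the response to a modulation of the input *rate*, which differs from the response to a current. Explicit susceptibilities are known for particular models with shot noise or dichotomous noise [15,16]. Ref. [11] names shot, dichotomous and escape noise as cases without a known relation, and asks for an extension to conductance-based models.

Here we treat the current response in these cases. Let $n(t)$ be the train of delta functions at the noise events and $\lambda(t)$ their momentary rate. Put
$$
g=\frac{\mathbf 1_{\{|\dot v|>\delta\}}}{\dot v},\qquad m=g\,(n-\lambda), \tag{3}
$$
with the slope taken just before an event. If only the voltage moves between events and conditions (A)–(C) below hold, we show that
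$$
\boxed{\;\chi_x(\omega)=\lim_{\delta\to0}\Big[r_0\langle g\rangle-i\omega S^+_{xg}(\omega)-S_{xm}(\omega)\Big]\;} \tag{4}
$$
on a half-plane of complex frequencies. Afterwards we include adaptation and other continuous variables.

The idea is that a current makes the neuron run through the same voltage path on a different clock, and a change of clock only rescales the event rates. Several ingredients are classical. The inverse slope is the phase response of a one-dimensional oscillator [17]. Writing a response in terms of a conditional mean is standard [3,7]. Shifting jump times is the basis of integration by parts on Poisson space [18,19]. Sensitivity formulas for hybrid reaction networks were derived in [20]. To our knowledge, Eq. (4) and its extension to adapting neurons are new.

***IF and conductance-based models with jump noise.—*** The state is $y=(v,z)$, where $z$ lies in a standard Borel space. Between events $z$ is constant and
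$$
\dot v=F(v,z)+\varepsilon s(t). \tag{5}
$$
Events occur at a rate $\lambda(y)\le\Lambda$. An event moves the state to $y'$ and either elicits a spike ($\sigma=1$) or does not ($\sigma=0$). The rates of these outcomes form a kernel $q(y;dy',d\sigma)$ of total mass $\lambda(y)$.

A spike is also fired when $v$ drifts up to a threshold $v_T(z)\le\infty$. The new state is then drawn from a given distribution, and we do not count this crossing as an event. After every spike the dynamics pauses for a time $\tau_{\rm ref}\ge0$ and resumes in the new state. Functions of the state, including $g$ and $m$, are set to zero during the pause.

We assume the following.

**(A)** Each $F(\cdot,z)$ is $C^1$ with finitely many zeros, and $\partial_vF$ is uniformly bounded. Two threshold crossings with no event between them are at least a fixed time apart, also under weak stimulation.

**(B)** There is $\delta_0>0$ such that $|F|>\delta_0$ at every finite threshold, and events do not amplify voltage differences on $\mathcal N=\{|F|<\delta_0\}$. Precisely, if $\psi(y',\sigma)$ is bounded and has Lipschitz constant $L$ in $v'$, then $\int q\,\psi$ is locally Lipschitz in $v$ on $\mathcal N$, with
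$$
\Big|\partial_v\!\int q\,\psi\Big|\le\lambda L+C_0\sup|\psi| .
$$

**(C)** The spontaneous activity is stationary, and non-refractory states with $F=0$ have probability zero.

Condition (B) holds for a finite-state Markov current $\eta_z$ if $f(v_T)+\eta_z\neq0$ for all $z$, and for escape noise with a bounded Lipschitz hazard. It holds for current or conductance shot noise if $F(v_T)\neq0$ and the probability that a pulse crosses threshold is Lipschitz in $v$ on $\mathcal N$. Fixed amplitudes are allowed. Condition (C) excludes coincidences such as a reset exactly onto a fixed point.

The class also contains single-compartment Hodgkin-Huxley models with finitely many Markov channels [10], including adaptation and synaptic channels. There $z$ lists the channel states and $F$ is linear in $v$. To count spikes without a reset, add to $z$ a flag that removes the threshold after a crossing and restores it at a rate that vanishes above some lower voltage.

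We start in the stationary state and switch on a bounded signal at $t=0$. The susceptibility is defined by
$$
\frac{d}{d\varepsilon}\Big\langle\sum_{t_k>0} e^{i\omega t_k}\Big\rangle_\varepsilon\Big|_{\varepsilon=0}=\chi_x(\omega)\tilde s(\omega),\qquad \tilde s(\omega)=\int_0^\infty e^{i\omega t}s(t)\,dt. \tag{6}
$$
The existence of this derivative is part of what we prove. Averages without a subscript refer to $\varepsilon=0$. Let $\ell=\sup_{\mathcal N}\partial_vF$, with $\ell=-\infty$ if $\mathcal N$ is empty, and fix $\operatorname{Im}\omega>\max(0,\ell)$.

*Step 1: the conditional mean is Lipschitz in the voltage.* Call a bounded measurable function $h(y)$ admissible if on $\mathcal N$ it is locally Lipschitz in $v$ with bounded derivative. For such $h$ and $\alpha\in\{0,1\}$, define
$$
O=\alpha\sum_{t_k>0}e^{i\omega t_k}+\int_0^\infty e^{i\omega t}h(y_t)\,dt,\qquad U(y)=\langle O\mid y_0=y\rangle .
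$$
By (A) and $\lambda\le\Lambda$, the mean number of spikes per unit time is uniformly bounded, so $U$ is bounded. Set
$$
JU=\int q\,\big[\alpha\sigma+e^{i\omega\sigma\tau_{\rm ref}}U(y')-U(y)\big],\qquad R[U]=h+\Lambda U+JU .
$$
Suppose a function $U$ has Lipschitz constant $L$. Condition (B), applied to $\psi=\alpha\sigma+e^{i\omega\sigma\tau_{\rm ref}}U$ and to $\psi=1$, gives
$$
|\partial_vR[U]|\le\lambda L+(\Lambda-\lambda)L+C=\Lambda L+C\quad\text{on }\mathcal N, \tag{7}
$$
where $C$ depends on $h$ and $\sup|U|$ but not on $L$.

Add fictitious events that change nothing, at rate $\Lambda-\lambda$. Define $U_j$ like $U$, but stop after the $j$th event. Then $U_0=0$, the $U_j$ are uniformly bounded, and $U_j\to U$ pointwise. Assume that $U_{j-1}$ has Lipschitz constant $L_{j-1}$.

Along an orbit $v_t$ of $\dot v=F(v,z)$, put $u(t)=U_j(v_t,z)$ and $R(t)=R[U_{j-1}](v_t,z)$. Conditioning on the first event gives, up to the time at which the orbit reaches threshold,
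$$
u(0)=\int_0^te^{-\kappa t'}R(t')\,dt'+e^{-\kappa t}u(t),\qquad \kappa=\Lambda-i\omega. \tag{8}
$$
Thus $\dot u=\kappa u-R$, and $|\kappa u-R|\le B$ with $B$ independent of $j$. Where $F\ne0$, it follows that $U_j$ is locally absolutely continuous with $F\partial_vU_j=\dot u$. In particular $|\partial_vU_j|\le B/\delta_0$ outside $\mathcal N$.

Now start in $\mathcal N$ with $F(v_0)\neq0$, and let $t_e\le\infty$ be the exit time from $\mathcal N$. For $t<t_e$ we have $\ddot u=\kappa\dot u-\dot R$, so
$$
\dot u(0)=e^{-\kappa t}\dot u(t)+\int_0^te^{-\kappa t'}\dot R\,dt' .
$$
On this interval $|F(v_t)|\le|F(v_0)|e^{\ell t}$ and, by Eq. (7), $|\dot R|\le(\Lambda L_{j-1}+C)|F(v_t)|$. If $t_e$ is finite, then $\delta_0\le|F(v_0)|e^{\ell t_e}$. If it is infinite, the first term tends to zero. With $\beta=\Lambda+\operatorname{Im}\omega-\ell$, both cases give
$$
|\partial_vU_j(v_0,z)|\le\frac B{\delta_0}e^{-\beta t_e}+\frac{\Lambda L_{j-1}+C}{\beta}\big(1-e^{-\beta t_e}\big).
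$$
At a zero of $F$, Eq. (8) gives $\kappa U_j=R$. Nearby, $\kappa U_j-R=F\partial_vU_j$ tends to zero, so $U_j$ is continuous there. Therefore $U_j$ is Lipschitz, with
$$
L_j\le\max\{B/\delta_0,\ (\Lambda L_{j-1}+C)/\beta\}. \tag{9}
$$
By induction $L_j\le L:=\max\{B/\delta_0,\ C/(\operatorname{Im}\omega-\ell)\}$. The limit $U$ has the same Lipschitz constant.

Letting $j\to\infty$ in Eq. (8), we obtain the backward equation
$$
F\,\partial_vU=G:=-i\omega U-JU-h \tag{10}
$$
for almost every $v$. Moreover $|G|\le L|F|$ everywhere: on $\mathcal N$ because $G$ is continuous there, and elsewhere because $|G|\le B$. We write $p=G/F$ where $F\neq0$, so that $|p|\le L$.

*Step 2: an identity at finite $\varepsilon$.* Let $|\varepsilon s|<\delta_0$. Along a driven path, let $Z_t$ be the part of $O$ accumulated up to time $t$ plus $e^{i\omega t}U(y_t)$. During a refractory pause, use the value that the last term takes at the end of the pause. Then $\langle Z_0\rangle=\langle O\rangle$ and $\langle Z_t\rangle_\varepsilon\to\langle O\rangle_\varepsilon$.

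Events change $Z_t$ at the mean rate $e^{i\omega t}JU$. Threshold crossings occur only where $F(v_T,z)>0$. There $U(v_T^-,z)=\alpha+e^{i\omega\tau_{\rm ref}}\langle U(y')\rangle$, so they do not change $Z_t$ on average. The jumps of $Z_t$ are bounded and their mean number in finite time is finite. Hence
$$
\langle O\rangle_\varepsilon-\langle O\rangle=\int_0^\infty e^{i\omega t}\langle\rho_t\rangle_\varepsilon\,dt,\qquad \rho_t=\frac{d}{dt}U(y_t)-G(y_t), \tag{11}
$$
where the derivative is taken between jumps.

An absolutely continuous path has zero velocity at almost all times that it spends in a set of measure zero. So for almost every $t$ with $|F|>|\varepsilon s|$, Eq. (10) applies and gives $\rho_t=\varepsilon sp$. At the other times $|\rho_t|\le L|\dot v|+L|F|\le3L|\varepsilon s|$. In summary,
$$
|\rho_t|\le3L|\varepsilon s(t)|,\qquad \rho_t=\varepsilon s(t)p(y_t)\ \text{ if }|F|>|\varepsilon s|. \tag{12}
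$$

*Step 3: the limit $\varepsilon\to0$.* First take $\alpha=0$ and any admissible $h$. By Eqs. (11) and (12), the Laplace transform of the uniformly bounded function $\langle h(y_t)\rangle_\varepsilon-\langle h\rangle$ tends to zero on a half-plane. The corresponding exponentials span a dense subspace of $L^1(0,\infty)$, by uniqueness of the Laplace transform. Therefore
$$
\int_0^\infty k(t)\langle h(y_t)\rangle_\varepsilon\,dt\to\langle h\rangle\int_0^\infty k(t)\,dt\quad\text{for all }k\in L^1. \tag{13}
$$

Now take $\alpha=1$ and $h=0$. Let $c_\delta$ be the function of $|F|$ that vanishes below $\delta$, equals one above $2\delta$, and is linear in between. For small $\varepsilon$, Eq. (12) gives
$$
|\rho_t/\varepsilon-s\,c_\delta\,p|\le3L|s|(1-c_\delta).
$$
Both $c_\delta p$ and $1-c_\delta$ are admissible, so Eq. (13) applies to them. We let $\varepsilon\to0$ and then $\delta\to0$, using (C). This shows that the derivative in Eq. (6) exists, with $\chi_x=\langle p\rangle$. With $g$ from Eq. (3), it follows that
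$$
|\chi_x-\langle gG\rangle|\le L\,{\rm Prob}(|F|\le\delta), \tag{14}
$$
where the probability counts non-refractory states only.

It remains to identify $\langle gG\rangle=-i\omega\langle gU\rangle-\langle gJU\rangle$. The Markov property gives $\langle gU\rangle=S^+_{xg}+ir_0\langle g\rangle/\omega$. In $\langle gJU\rangle$, the gain term is the transform of $\langle x(\tau)g(0)n(0)\rangle$ over $\tau\ge0$, including a spike elicited by the event itself. The loss term is the transform of $\langle x(\tau)g(0)\lambda(0)\rangle$. Since $n-\lambda$ has zero mean given the past, $\langle m\rangle=0$ and $\langle x(\tau)m(0)\rangle=0$ for $\tau<0$. Thus $\langle gJU\rangle=S_{xm}$, and $\langle gG\rangle$ is the bracket in Eq. (4).

*Step 4: real frequencies.* Suppose that $\ell<0$, so all fixed points are stable. Suppose also that the firing rate $r_y(t)$ after a start in $y$ relaxes in total variation:
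$$
\sup_y\int_0^\infty|r_y(t)-r_0|\,dt<\infty. \tag{15}
$$
Then $\bar U=U-ir_0/\omega$ is uniformly bounded and is continuous in $\omega$ up to the real axis. It solves Eq. (10), with the same $G$, for $h=-r_0$ and $\alpha=1+ir_0(e^{i\omega\tau_{\rm ref}}-1)/\omega$. These quantities are bounded.

Apply the estimate (9) with $\bar U$ in place of both $U_j$ and $U_{j-1}$. It bounds the Lipschitz constant by $\max\{B/\delta_0,C/|\ell|\}$, with $B$ and $C$ uniform on bounded sets of $\omega$. By dominated convergence, $\chi_x$ and $\langle gG\rangle$ extend continuously to real $\omega$, and Eq. (14) persists. We have proved:

**Theorem 1.** *Under (A)–(C), the linear response (6) exists and the FDR (4) holds for $\operatorname{Im}\omega>\max(0,\ell)$. At finite $\delta$, the error is at most $L(\omega)\,{\rm Prob}(|F|\le\delta)$. If $\ell<0$ and Eq. (15) holds, then $\chi_x$ extends continuously to real $\omega$, where the relation and the error bound remain valid.*

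The right side of Eq. (4) contains only spontaneous statistics. In contrast to Eq. (2), we need neither the function $f$ nor the reset distance. The pulse amplitudes, reversal potentials and refractory period do not appear either. For Poisson shot noise or symmetric dichotomous noise, the events are the jumps or kinks of the voltage trace and $\lambda$ is a constant that can be counted. The recording alone then supplies every term.

Two solvable cases confirm the relation. For the neuron that copies its input, $r_0=\lambda$, $S^+_{xg}=0$ and $S_{xm}=\lambda\langle g\rangle$. Equation (4) gives the correct value $\chi_x=0$.

Next take the perfect IF model $F=\mu+\eta$, with $v_T-v_R=1$ and $\tau_{\rm ref}=0$. Let $\eta=\pm A$ switch at rate $\lambda$, with $A<\mu$. The voltage stays uniformly distributed and independent of the noise under weak driving, so $\chi_x=1$. On the fluctuation side, $g=(\mu-\eta)/(\mu^2-A^2)$ and
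$$
r_0\langle g\rangle=\frac{\mu^2}{\mu^2-A^2},\qquad S^+_{xg}=\frac{-A^2}{(\mu^2-A^2)(2\lambda-i\omega)},\qquad S_{xm}=-2\lambda S^+_{xg}.
$$
These terms combine in Eq. (4) to give one at every frequency.

***Models with an adaptation current and further continuous variables.—*** We now add variables $w\in\mathbb R^d$, such as adaptation currents, deterministic gates or dendritic voltages:
$$
\dot v=F(v,w,z)+\varepsilon s(t),\qquad \dot w=H(v,w,z). \tag{16}
$$
Here $z$ takes finitely many values. There are finitely many event types $j$, with trains $n_j$ and rates $\lambda_j(v,w,z)$. An event changes $z$ in a prescribed way and may add a fixed vector to $w$, but it leaves $v$ unchanged. At $v=v_T$ a spike is fired, $v$ is reset at once to $v_R<v_T$, and a fixed vector is added to $w$. We assume:

**(D)** $F$, $H$ and $\lambda_j$ are $C^2$ in $(v,w)$. For each $z$, every $\lambda_j$ is either positive or identically zero. The spontaneous activity is stationary and stays in a compact set $\mathcal K$, and $F\ne0$ at all points of $\mathcal K$ with $v=v_T$.

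The slope may change sign anywhere below threshold. Fix any $\delta>0$ smaller than the minimum of $|F|$ on the threshold part of $\mathcal K$. By compactness, $v_T-v$ is bounded away from zero wherever $|F|\le\delta$. Let $s$ be bounded with two bounded continuous derivatives.

*Step 1: a driven path on a new clock.* Given a spontaneous path $(v,w,z)$ on $[0,t_*]$, we construct a clock $T(t)$ and a second path $(V,W,z)$ with the same events and spikes. Write
$$
V=v_T-Y(v_T-v),\qquad F=F(v,w,z),\qquad F_\varepsilon=F(V,W,z)+\varepsilon s(T).
$$
Starting from $T=0$, $Y=1$ and $W=w$, we solve $\dot W=H(V,W,z)\dot T$ together with
$$
(\dot T,\dot Y)=\begin{cases}\big(YF/F_\varepsilon,\ 0\big),&|F|>\delta,\\[2pt] \big(1,\ (YF-F_\varepsilon)/(v_T-v)\big),&|F|\le\delta.\end{cases} \tag{17}
$$
The variable $W$ makes the same jumps as $w$, and $Y$ is set to one at each spike.

For $\varepsilon=0$ the solution is $T=t$, $Y=1$, $W=w$. In a fixed neighborhood of it, the right sides are $C^2$ in $(T,Y,W,\varepsilon)$, with bounds that are uniform over all paths in $\mathcal K$. Jumps do not increase $|T-t|$, $|Y-1|$ or $|W-w|$. By Gronwall's inequality there is $\varepsilon_0(t_*)>0$ such that, for $|\varepsilon|<\varepsilon_0$, the solution exists on $[0,t_*]$, has two uniformly bounded $\varepsilon$-derivatives, and satisfies $\frac12<Y,\dot T<2$.

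Both cases of Eq. (17) give $\dot V=F_\varepsilon\dot T$. As a function of $T$, the new path therefore obeys Eq. (16). Because $Y>0$, it reaches threshold exactly when the spontaneous path does, and it is then reset to $v_R$. No spike is created or lost.

*Step 2: correcting the event rates.* To have rate $\lambda_j(V,W,z)$ in the time $T$, events must have rate $\lambda_j^\varepsilon=\lambda_j(V,W,z)\dot T$ in the time $t$. We use Girsanov's theorem for point processes [21]. It states that multiplying bounded intensities by predictable factors, bounded above and away from zero, changes the law on $[0,t_*]$ by the density
$$
\mathcal L=\prod_{\rm events}\frac{\lambda_j^\varepsilon}{\lambda_j}\ \exp\Big[-\sum_j\int_0^{t_*}(\lambda^\varepsilon_j-\lambda_j)\,dt\Big].
$$
Rates in the product are taken just before the event. With this weight, the new path has the initial law, flow, resets and event rates of the driven neuron, and hence its law. For every smooth $\varphi$ that vanishes beyond $t_*/2$, we obtain
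$$
\Big\langle\sum_{t_k>0}\varphi(t_k)\Big\rangle_\varepsilon=\Big\langle\mathcal L\sum_{0<t_k\le t_*}\varphi\big(T(t_k)\big)\Big\rangle . \tag{18}
$$

*Step 3: linearization.* To first order write $V=v+\varepsilon\zeta$, $W=w+\varepsilon b$ and $\dot T=1-\varepsilon g$. With subscripts denoting partial derivatives along the spontaneous path, we find
$$
\begin{aligned}
g&=\mathbf 1_{\{|F|>\delta\}}\Big[\frac{s+F_v\zeta+F_wb}{F}+\frac{\zeta}{v_T-v}\Big],\\
\dot\zeta&=s+F_v\zeta+F_wb-gF,\\
\dot b&=H_v\zeta+H_wb-gH .
\end{aligned} \tag{19}
$$
Initially $\zeta=0$ and $b=0$, and $\zeta$ returns to zero at each spike. Furthermore $\partial_\varepsilon\mathcal L|_{\varepsilon=0}=-\int_0^{t_*}m\,dt$, where
$$
m=\sum_j\big(g-\zeta\,\partial_v\ln\lambda_j-b\cdot\partial_w\ln\lambda_j\big)(n_j-\lambda_j) \tag{20}
$$
and the sum runs over the types with $\lambda_j>0$.

We may differentiate Eq. (18) under the average. Indeed, the number of spikes in $[0,t_*]$ is bounded because $F$ is bounded. Also, $\mathcal L$ and its first two derivatives grow at most exponentially with the number of events, which is dominated by a Poisson variable.

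The derivative is the mean of $-\sum_k\big[\varphi'(t_k)\int_0^{t_k}g+\varphi(t_k)\int_0^{t_*}m\big]$. The integral of $m$ is a martingale, so its upper limit can be replaced by $t_k$. As a distribution in $t$, the linear rate response is therefore
$$
r_1(t)=\frac{d}{dt}\Big\langle x(t)\int_0^tg\,dt'\Big\rangle-\Big\langle x(t)\int_0^tm\,dt'\Big\rangle . \tag{21}
$$

*Step 4: spectral form.* In the variables $\zeta/(v_T-v)$ and $b$, Eq. (19) is linear with bounded coefficients. Its propagator thus grows at most like $e^{\gamma t}$ for some $\gamma\ge0$. For $\operatorname{Im}\omega>\gamma$, drive it from $t=-\infty$ with $s=e^{-i\omega t}$. Then $g_\omega=e^{i\omega t}g$ and $m_\omega=e^{i\omega t}m$ are stationary causal functionals of the spontaneous path.

For a general signal, $g(t)=\int_0^t\Gamma(t,t')s(t')\,dt'$, where the kernel $\Gamma$ includes a delta term and is jointly stationary with $x$. Put $X(t)=\sum_{t_k>t}e^{i\omega(t_k-t)}$. Then $\langle\Gamma(t,t')X(t)\rangle$ depends only on $t-t'$, and the convolution theorem gives
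$$
\int_0^\infty e^{i\omega t}\Big\langle x(t)\int_0^tg\,dt'\Big\rangle dt=\int_0^\infty e^{i\omega t}\langle g(t)X(t)\rangle\,dt=\tilde s(\omega)\,\langle g_\omega(0)X(0)\rangle .
$$
The same calculation applies to $m$, and all integrals converge absolutely. As before, $\langle g_\omega X\rangle=S^+_{xg_\omega}+ir_0\langle g_\omega\rangle/\omega$ and $\langle m_\omega X\rangle=S_{xm_\omega}$. This proves:

**Theorem 2.** *Assume (D), and choose $\delta$ and $s$ as above. On any finite time interval, Eq. (18) gives the exact response to all sufficiently weak signals. The linear response is given at all times by Eq. (21). For $\operatorname{Im}\omega>\gamma$, its Laplace transform is $\chi_x\tilde s$, with*
$$
\boxed{\;\chi_x(\omega)=r_0\langle g_\omega\rangle-i\omega S^+_{xg_\omega}(\omega)-S_{xm_\omega}(\omega).\;} \tag{22}
$$

Consider in particular the adapting neuron (1), with $\Delta_a\ge0$ and an arbitrary finite-state Markov noise $\eta_z$. Assume a stationary state and a $C^2$ function $f$ with $f(v)\to\infty$ as $v\to-\infty$. The interspike intervals have a lower bound $t_{\min}>0$. Hence
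$$
0\le a\le a_{\max}=\frac{\Delta_a}{1-e^{-t_{\min}/\tau_a}},
$$
and $v$ is bounded. Condition (D) then holds if no value $f(v_T)+\eta_z$ lies in $[0,a_{\max}]$. For the exponential IF model this is true for every sufficiently high $v_T$, because $t_{\min}$ can be chosen independently of $v_T$.

For this model $m=g(n-\lambda)$, exactly as in Eq. (3), so adaptation changes only the weight $g$. If in addition $|\dot v|>\delta$ at all times, then $\zeta=0$ and $f$ drops out:
$$
g=\frac{s-b}{\dot v},\qquad \tau_a\dot b=-b+a\,g .
$$

***Conclusions.—*** Gaussian noise is not necessary for an exact relation between spontaneous firing and the response to a current. Under (A)–(C), one formula covers shot noise, dichotomous noise, escape noise and conductance-based neurons with stochastic channels. Under (D), a formula of the same form covers the adapting model of Ref. [11] with finite-state Markov noise. These relations apply where Eq. (2) does not; they do not contain it as a special case.

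Both relations use all noise events. If some events are invisible, such as transitions between closed channel states, $m$ may be replaced by its conditional mean given the recorded voltage and spikes. This leaves $S_{xm}$ unchanged but requires a kinetic model. In Eq. (4), the power $\langle\lambda g^2\rangle$ of $m$ can diverge as $\delta\to0$, so an estimate from finite data has to balance this noise against the bias bound (14).

Theorem 2 excludes trajectories that touch the threshold tangentially, as happens in a leaky IF neuron with smoothly filtered shot noise. That case remains open, as does the extension to recurrent networks.
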